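# A SHORT COMPLEXITY PROOF FOR AN ARC-SEARCH INTERIOR-POINT ALGORITHM FOR SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration bound for the arc-search algorithm of Kheirfam and Moslemi. From a strictly feasible point in the Frobenius neighborhood of radius $1/4$, the algorithm reduces the normalized duality gap from $\mu^0$ to at most $\varepsilon<\mu^0$ within $\lceil 2\sqrt n\log(\mu^0/\varepsilon)\rceil$ iterations. The proof rests on one expansion and three elementary matrix inequalities. The original analysis treats the corrector as if the Nesterov–Todd scaling had been recomputed after the predictor, whereas the stated algorithm keeps the old scaling. We prove the bound in both cases.

**1. Introduction.** In semidefinite optimization (SDO), a linear function is minimized over the positive semidefinite matrices in an affine space. Primal-dual interior-point methods solve such problems by applying Newton's method to a symmetrized centering equation. Plain symmetrization gives the Alizadeh–Haeberly–Overton (AHO) direction [1]. If the primal and dual matrices are first scaled to be equal, one obtains the Nesterov–Todd (NT) direction [7]. Monteiro [6] analyzed the predictor-corrector method of Mizuno, Todd and Ye [4] for a family containing both directions, in neighborhoods considerably narrower than those needed here.

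For linear optimization, Yang [11] replaced the straight predictor by an arc of an ellipse. Kheirfam and Moslemi [3] carried his method over to SDO. Their main result [3, Theorem 4.5] is the iteration bound $O(\sqrt n\log(\mu^0/\varepsilon))$ for a feasible start near the central path. Other arc-search methods that apply to SDO [8, 9, 10] allow infeasible starts, and their bounds involve higher powers of $n$. We know of no second proof of the theorem of [3].

Our aim is to prove that theorem by a shorter route, with the same neighborhood, step rule and corrector. The analysis in [3] assumes that the two scaled matrices are still equal after the predictor, which requires a second NT scaling (Remark 2.1). In that setting, the whole proof reduces to Lemmas 3.1, 4.1 and 4.2 below.

The algorithm as stated has no second scaling, and its corrector is an AHO step in the scaled variables. For it, Lemmas 3.2 and 4.3 replace Lemma 4.2. The idea is to measure the corrector from the Taylor parabola, instead of the ellipse, whenever the predictor step is long. Neither case needs Kronecker products or a continuation argument for the corrector. The factor $4\sqrt n$ in [3, Lemma 4.4] also improves to $2\sqrt n$.

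Section 2 recalls the algorithm, Section 3 contains the matrix estimates, Section 4 proves the theorem, and Section 5 concludes.

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\|\cdot\|$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm of a vector. For a square matrix $M$ and $X,S\in\mathbb S^n$, put
$$H(M)=\tfrac12(M+M^T),\qquad K(M)=\tfrac12(M-M^T),\qquad X\circ S=H(XS).$$

**2. SDO problem and search direction.** Let $C,A_1,\dots,A_m\in\mathbb S^n$, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. The primal and dual problems are
$$\min\{\operatorname{Tr}(CX):\ \operatorname{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{P}$$
$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$
Since $S$ determines $y$, we omit $y$. The neighborhood $\mathcal N_F(\theta)$ consists of the feasible pairs $X,S\succ0$ with
$$\|X^{1/2}SX^{1/2}-\mu I\|\le\theta\mu,\qquad \mu=\operatorname{Tr}(XS)/n.$$

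Call $(U,W)\in\mathbb S^n\times\mathbb S^n$ a *direction* if $W$ lies in the span of the $A_i$ and $U$ is orthogonal to that span. The directions form a space of the same dimension as $\mathbb S^n$. Any two directions $(U,W)$ and $(U',W')$ satisfy
$$\operatorname{Tr}(UW')=0,\qquad \|U\pm W\|^2=\|U\|^2+\|W\|^2.\tag{1}$$

*Scaling* by $P\succ0$ replaces $(X,S)$ by $(PXP,P^{-1}SP^{-1})$ and transforms $C$ and the $A_i$ like $S$. It maps directions to directions and $XS$ to $PXSP^{-1}$, so it preserves $\mu$ and $\mathcal N_F(\theta)$. The *NT matrix* of $X,S\succ0$ is the matrix $P\succ0$ with
$$P^2=X^{-1/2}(X^{1/2}SX^{1/2})^{1/2}X^{-1/2},\qquad\text{so that}\qquad P^2XP^2=S.\tag{2}$$
It scales $(X,S)$ to a pair $(V,V)$, where $V^2$ has the same eigenvalues as $X^{1/2}SX^{1/2}$.

The *Newton step* from $(X,S)$ with target $\nu$ leads to $(X^+,S^+)=(X+\Delta X,S+\Delta S)$, where the direction $(\Delta X,\Delta S)$ solves
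$$\Delta X\circ S+X\circ\Delta S=\nu I-X\circ S.\tag{3}$$
By (1) and (3),
$$X^+\circ S^+=\nu I+\Delta X\circ\Delta S,\qquad \operatorname{Tr}(X^+S^+)=n\nu.\tag{4}$$

In this notation, the method of [3] reads as follows.

> **Algorithm 1.** Let $\theta=1/4$, $\varepsilon>0$ and $(X^0,S^0)\in\mathcal N_F(\theta)$. While the current pair has $\mu>\varepsilon$:
>
> *Step 1.* Scale the pair by its NT matrix to $(V,V)$.
>
> *Step 2.* Find the directions $(\dot X,\dot S)$ and $(\ddot X,\ddot S)$ with
> $$V\circ(\dot X+\dot S)=V^2,\qquad V\circ(\ddot X+\ddot S)=-2\dot X\circ\dot S.\tag{5}$$
>
> *Step 3.* Put $\beta_1=\|\dot X\dot S\|$, $\beta_2=\|\dot X\ddot S\|+\|\ddot X\dot S\|$ and $\beta_3=\|\ddot X\ddot S\|$. Choose $\alpha\in(0,\pi/2]$ so that $\sin\alpha$ is the positive root of
> $$q(s)=(\beta_1+\beta_3)s^4+\beta_2s^3-\theta\mu(1-s).$$
>
> *Step 4.* Set
> $$X(\alpha)=V-\sin\alpha\,\dot X+(1-\cos\alpha)\ddot X,\qquad S(\alpha)=V-\sin\alpha\,\dot S+(1-\cos\alpha)\ddot S.$$
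>
> *Step 5.* Take the Newton step from $(X(\alpha),S(\alpha))$ with target $\mu(\alpha)=\operatorname{Tr}(X(\alpha)S(\alpha))/n$.
>
> *Step 6.* Undo the scaling.

The polynomial $q$ is strictly increasing for $s\ge0$, and $q(0)<0\le q(1)$, so Step 3 is well defined. If $\sin\alpha=1$, we shall see that Step 4 gives an optimal pair. The right-hand side of (3) then vanishes, and Step 5 is understood to take the zero step.

**Remark 2.1.** Equation (27) of [3] is obtained from (3) by treating $X(\alpha)$ and $S(\alpha)$ as equal. They are not equal: $(X(\alpha)-V,S(\alpha)-V)$ is a direction, so by (1) equality would force both components to vanish, and the gap would not decrease. Equality does hold if the pair is scaled by its own NT matrix between Steps 4 and 5, with both scalings undone in Step 6. We call this variant **Algorithm 1′**.

**3. Technical results.** The first lemma collects the inequalities we need. Part (i) is the trace argument behind Monteiro's norm comparisons [5, 6]. Part (iii) is a matrix form of the product estimate of [4]; see [2] for the symmetrized product.

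**Lemma 3.1.**

(i) *If $M$ and $M'$ are similar, then $\|H(M')\|^2\le\|H(M)\|^2+\|K(M')\|^2$. In particular, $\|X^{1/2}SX^{1/2}-I\|\le\|X\circ S-I\|$ for $X,S\succ0$.*

(ii) *Let $V,Z\in\mathbb S^n$. If $V\succeq vI$ with $v>0$, then $\|V\circ Z\|\ge v\|Z\|$. If the eigenvalues of $V$ differ by at most $2\sigma$, then $\|K(ZV)\|\le\sigma\|Z\|$.*

(iii) *Any two directions satisfy*
$$\|UW'\|+\|U'W\|\le\tfrac1{\sqrt2}\|U+W\|\,\|U'+W'\|.$$
*In particular, $\|UW\|\le\|U+W\|^2/\sqrt8$.*

*Proof.* (i) The quantity $\|H(M)\|^2-\|K(M)\|^2=\operatorname{Tr}(M^2)$ is invariant under similarity.

(ii) In an orthonormal eigenbasis of $V$, the two maps multiply $Z_{ij}$ by $(v_i+v_j)/2$ and $(v_j-v_i)/2$, respectively.

(iii) Choose an orthonormal basis in which $U=\operatorname{diag}(u_i)$. The numbers $t_i=u_iW'_{ii}$ sum to zero, so each $|t_i|$ is at most $\frac12\sum_j|t_j|$. Hence, by the Cauchy–Schwarz inequality,
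$$\|UW'\|^2\le\tfrac12\Big(\sum_i|t_i|\Big)^2+\sum_{i<j}(u_i^2+u_j^2)(W'_{ij})^2\le\tfrac12\|U\|^2\|W'\|^2.$$
The analogous bound holds for $U'W$. Add the square roots, and use the Cauchy–Schwarz inequality and (1). ∎

By (1), part (ii) and a dimension count, an equation $V\circ(U+W)=R$ with $V\succ0$ and $R\in\mathbb S^n$ is solved by exactly one direction. Thus Step 2 is well defined. We also note that $X\circ S\succ0$ forces $X$ and $S$ to be nonsingular, because $z^T(X\circ S)z=(Xz)^T(Sz)$.

The next lemma is not needed for Algorithm 1′. It controls a Newton step by means of a nearby reference pair $(X,S)$.

**Lemma 3.2.** *Let $X,S\succ0$ be a feasible pair with $\operatorname{Tr}(XS)=n$ and NT matrix $P$. Let $\frac14\le\rho\le\frac25$ and $\eta=\frac45-2\rho$. Suppose that a direction $(E,F)$ satisfies*
$$\|X\circ S-I\|+\|E\circ F\|\le\rho,\qquad \|E\circ F\|\le\tfrac1{200},\qquad \|PEP+P^{-1}FP^{-1}\|\le\eta.\tag{6}$$
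*Then the Newton step from $(X+E,S+F)$ with target $1$ is uniquely defined and ends in $\mathcal N_F(1/4)$.*

*Proof.* Write the end point as $(X+U,S+W)$. Then (3) becomes
$$H(M)=I-X\circ S+E\circ F,\qquad M:=U(S+F)+(X+E)W.\tag{7}$$
Let a tilde denote scaling by $P$, and let $V=\tilde X=\tilde S$. The matrix $M$ is similar to
$$\tilde M=\tilde UV+V\tilde W+Y,\qquad Y:=\tilde U\tilde F+\tilde E\tilde W.$$
Lemma 3.1(i) gives $\|V^2-I\|\le\rho$, so $V\succeq vI$ with $v=\sqrt{1-\rho}$. Since $\lambda_{\max}(V)\ge1$, the eigenvalues of $V$ differ by at most $\sqrt2\rho/(1+v)\le2\sigma$, where $\sigma=2\rho/5$.

For an arbitrary direction $(U,W)$, put $D=\|\tilde U+\tilde W\|=\|\tilde U-\tilde W\|$. By Lemma 3.1(iii), we may write
$$\|H(Y)\|=gD,\qquad \|K(Y)\|=hD,\qquad g^2+h^2\le r^2,\qquad r:=\eta/\sqrt2\le v/3,$$
with $g,h\ge0$. The symmetric and skew parts of $\tilde UV+V\tilde W$ are $V\circ(\tilde U+\tilde W)$ and $K((\tilde U-\tilde W)V)$. Hence Lemma 3.1(ii) gives
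$$\|H(\tilde M)\|\ge(v-g)D,\qquad \|K(\tilde M)\|\le(\sigma+h)D.$$
Since $g\le r\le v/3$, we have $2h^2\le2(r^2-g^2)\le(v-g)^2-(v-r)^2$. Therefore, by Lemma 3.1(i),
$$\|H(M)\|^2\ge\big[(v-g)^2-2h^2-2\sigma^2\big]D^2\ge\big[(v-r)^2-2\sigma^2\big]D^2\ge\tfrac25D^2.\tag{8}$$
For the last inequality, both factors $v-r\pm\sqrt2\sigma$ are positive and increase with $\rho$ on $[\frac14,\frac25]$. At $\rho=\frac14$, their product exceeds $0.65^2-0.02>\frac25$.

By (8) and a dimension count, (7) has a unique solution, and this solution has $D\le\sqrt{5/2}\,\rho<v$. Thus $V+\tilde U$ and $V+\tilde W$ are positive definite. Moreover,
$$(V+\tilde U)(V+\tilde W)-I=(V^2-I+\tilde M)-Y+\tilde U\tilde W.$$
The first term on the right has skew part $K(\tilde M)$. It is similar to $XS-I+M$, whose symmetric part is $E\circ F$ by (7). By Lemma 3.1(i), its own symmetric part has norm at most $\frac1{200}+(\sigma+h)D$. Using $g+h\le\eta$ and Lemma 3.1(iii), we obtain
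$$\|(V+\tilde U)\circ(V+\tilde W)-I\|\le\tfrac1{200}+(\sigma+\eta)D+\tfrac{D^2}{\sqrt8}\le0.005+1.265\rho-1.645\rho^2.$$
The maximum of this quadratic is less than $0.249$. The claim follows from (4) and Lemma 3.1(i). ∎

**4. Complexity analysis.** Consider one iteration that starts in $\mathcal N_F(1/4)$. Every step is homogeneous under division of $X$ and $S$ (and of $b$ and $C$) by a common positive number, so we may assume $\mu=1$. Then
$$\|V^2-I\|\le\tfrac14,\qquad V\succeq\tfrac{\sqrt3}2I,\qquad \|V\|=\sqrt n.$$
Put $s=\sin\alpha$, $c=1-\cos\alpha$, $\nu=1-s$ and $Z=\ddot X+\ddot S$. Equation (5) and Lemma 3.1(ii) give
$$\dot X+\dot S=V,\qquad \|Z\|\le\tfrac4{\sqrt3}\beta_1.\tag{9}$$
Step 3 gives
$$(\beta_1+\beta_3)s^4+\beta_2s^3\le\nu/4,\tag{10}$$
and this inequality also holds for every smaller angle.

Let $X_t=V-s\dot X+t\ddot X$ and $S_t=V-s\dot S+t\ddot S$. The choice $t=c$ is the ellipse of Step 4, and $t=s^2/2$ is the Taylor parabola. Multiplying out and using (5), we find
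$$X_t\circ S_t-\nu V^2=(s^2-2t)\,\dot X\circ\dot S-st\,(\dot X\circ\ddot S+\ddot X\circ\dot S)+t^2\,\ddot X\circ\ddot S.\tag{11}$$
For $t=c$, this is the usual arc-search expansion; see [3, 11] and [8, Lemma 3.1]. The following lemma uses it in the same way as [3, 11].

**Lemma 4.1.** *We have $s\ge1/(2\sqrt n)$, $\operatorname{Tr}(X_tS_t)=n\nu$ for all $t$, and*
$$\|X_c\circ S_c-\nu I\|\le\frac\nu4\Big(1+\frac1{1+\cos\alpha}\Big)\le\frac\nu2.\tag{12}$$
*For $t=c$ and $t=s^2/2$, the matrices $X_t,S_t$ are positive definite if $\nu>0$, and positive semidefinite if $\nu=0$.*

*Proof.* Lemma 3.1(iii) and (9) give, in turn,
$$\beta_1\le n/\sqrt8,\qquad \|Z\|^2\le\tfrac23n^2,\qquad \beta_2\le\tfrac23n^{3/2},\qquad \beta_1+\beta_3\le\tfrac23n^2.$$
Hence $q\big(1/(2\sqrt n)\big)\le\frac23\big(\frac1{16}+\frac18\big)-\frac18=0$, which bounds $s$ from below.

The right-hand side of (11) has trace zero by (1). For $t=c$ and $t=s^2/2$, we have $|s^2-2t|\le t^2$ and $t\le s^2$. Thus (10) and (11) give
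$$\|X_t\circ S_t-\nu V^2\|\le t^2(\beta_1+\beta_3)+st\beta_2\le\frac t{s^2}\cdot\frac\nu4.$$
Since $c/s^2=1/(1+\cos\alpha)$, this proves (12). It also gives $X_t\circ S_t\succeq\frac\nu2I$, and the same argument applies to every smaller angle. Along either curve, the two matrices therefore start at $V\succ0$ and stay nonsingular while $\nu>0$. Continuity gives the last assertion. ∎

The corrector of Algorithm 1′ is now immediate.

**Lemma 4.2.** *If $\nu>0$, then Step 5 of Algorithm 1′ is uniquely defined and ends in $\mathcal N_F(1/4)$.*

*Proof.* After the second scaling and division by $\sqrt\nu$, the step has target $1$ and starts from a pair $(V_1,V_1)$. By (12) and Lemma 3.1(i), $\|V_1^2-I\|\le\frac12$. Equation (3) reads $V_1\circ(\Delta X+\Delta S)=I-V_1^2$. Its unique solution has $\|\Delta X+\Delta S\|\le1/\sqrt2\le\lambda_{\min}(V_1)$, so $X^+,S^+\succeq0$. By (4) and Lemma 3.1(iii), $\|X^+\circ S^+-I\|\le1/(2\sqrt8)<\frac14$. Hence $X^+,S^+\succ0$, and Lemma 3.1(i) finishes the proof. ∎

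For Algorithm 1, it remains to choose the reference pair in Lemma 3.2.

**Lemma 4.3.** *If $\nu>0$, then Step 5 of Algorithm 1 is uniquely defined and ends in $\mathcal N_F(1/4)$.*

*Proof.* We write $(X_c,S_c)=(X+E,S+F)$ and apply Lemma 3.2 after dividing all four matrices by $\sqrt\nu$. This division does not change the NT matrix. Lemma 4.1 supplies the positivity and trace conditions, so only (6) needs checking.

If $\cos\alpha\ge\frac23$, take $E=F=0$ and $\rho=\frac25$, and use (12).

Otherwise $s^2>\frac59$. Take for $(X,S)$ the point $t=s^2/2$ on the parabola, so that $(E,F)=\frac{c^2}2(\ddot X,\ddot S)$. Put
$$a=\frac{s^4\beta_1}\nu\in[0,\tfrac14],\qquad \rho=\frac38-\frac a2\in[\tfrac14,\tfrac38].$$
By (10), (11) and $c\le s$,
$$\|X\circ S-\nu V^2\|+\|E\circ F\|\le\tfrac12(s^3\beta_2+s^4\beta_3)\le\nu\big(\rho-\tfrac14\big).\tag{13}$$
This gives the first condition in (6).

Since $\cos\alpha\ge\nu$, we have $c^2=s^4/(1+\cos\alpha)^2\le s^4/(1+2\nu)$. Hence, by (9),
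$$\|E+F\|\le\frac{2a\nu}{\sqrt3\,(1+2\nu)}.\tag{14}$$
Lemma 3.1(iii) and $(1+2\nu)^2\ge8\nu$ now give $\|E\circ F\|/\nu\le1/(96\sqrt8)<\frac1{200}$, which is the second condition.

For the third, we bound the NT matrix $P$ of $(X,S)$ by means of the sum $X+S=(1+\nu)V+\frac{s^2}2Z$. (A related use of sums appears in [12, Proposition 4].) Let $Sz=\lambda Xz$ with $|z|=1$; necessarily $\lambda>0$. We have $|Vz|^2\ge\frac34$ and, by (9),
$$\frac{s^2}2\|Z\|\le\frac{2a\nu}{\sqrt3\,s^2}\le\nu|Vz|.$$
Together with (13), this yields
$$|(X+S)z|\le(1+2\nu)|Vz|,\qquad z^T(X\circ S)z\ge\nu\big(|Vz|^2-\rho+\tfrac14\big)\ge\tfrac43\nu(1-\rho)|Vz|^2.$$
Consequently,
$$\lambda+2+\frac1\lambda=\frac{|(X+S)z|^2}{z^T(X\circ S)z}\le\omega^2,\qquad \omega:=\frac{\sqrt3\,(1+2\nu)}{2\sqrt{\nu(1-\rho)}}.$$
Thus $\omega^{-2}X\preceq S\preceq\omega^2X$. If $P^2u=wu$, then $u^TSu=w^2u^TXu$ by (2), so the eigenvalues of $P^2$ lie in $[\omega^{-1},\omega]$. By (1) and (14),
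$$\frac{\|PEP+P^{-1}FP^{-1}\|}{\sqrt\nu}\le\frac{\omega\|E+F\|}{\sqrt\nu}\le\frac a{\sqrt{1-\rho}}\le a+\tfrac45a\rho\le a+\tfrac1{20}=\tfrac45-2\rho.$$
Here we used $(1-\rho)^{-1/2}\le1+\frac45\rho$ on $[0,\frac38]$, which follows from convexity, and $a\rho=a(\frac38-\frac a2)\le\frac1{16}$. This is the third condition. ∎

The main result follows.

**Theorem 4.4.** *Let $(X^0,S^0)\in\mathcal N_F(1/4)$, $\mu^0=\operatorname{Tr}(X^0S^0)/n$ and $0<\varepsilon<\mu^0$. Then Algorithm 1 is well defined and stops at a feasible pair with $\mu\le\varepsilon$ after at most*
$$\Big\lceil2\sqrt n\,\log\frac{\mu^0}\varepsilon\Big\rceil$$
*iterations. The same holds for Algorithm 1′.*

*Proof.* Every update is a direction, so the linear constraints are preserved. Consider an iteration that starts in $\mathcal N_F(1/4)$. If $\sin\alpha=1$, Lemma 4.1 shows that Step 4 gives a feasible pair with zero gap, and the algorithm stops. Otherwise the next iterate lies in $\mathcal N_F(1/4)$, by Lemma 4.3 for Algorithm 1 and by Lemma 4.2 for Algorithm 1′.

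By (4) and Lemma 4.1, each iteration multiplies $\mu$ by $1-\sin\alpha\le1-1/(2\sqrt n)$. After $k$ iterations, therefore, $\mu\le\mu^0e^{-k/(2\sqrt n)}$. ∎

**5. Conclusion.** The iteration bound of [3] follows from the expansion (11) and the inequalities of Lemma 3.1. If the NT scaling is recomputed before the corrector, the return to $\mathcal N_F(1/4)$ takes a few lines. If the old scaling is kept, as in the stated algorithm, the same inequalities suffice once long steps are compared with the Taylor parabola.
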